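# Resilient Pricing for Cloud-Enabled IoT Systems: A Random Fixed Price Is Asymptotically Optimal Against Strategically Timed Capacity Attacks under Regular Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud service provider (CSP) that sells identical virtual machines (VMs) to sequentially arriving tasks may gain or lose VMs without notice. We ask what fraction of the revenue of a forewarned CSP can be guaranteed. Tasks arrive as a Poisson process, with i.i.d. values from a known regular distribution of finite mean. An attacker has a hidden budget of any size, fixed in advance, and chooses when to spend it on destroying idle VMs. For every such distribution, we determine the optimal guarantee exactly as the expected number $n$ of tasks tends to infinity. It is the value of an explicit game between two prices, and it is attained by drawing one price at random and never changing it. Its worst case over distributions is $(4+o(1))/\ln n$.

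If losses instead follow a fixed schedule, the random price is asymptotically within a factor $3+2\sqrt2$ of the best policy, and it is asymptotically optimal for unbounded values with a monotone hazard rate. In contrast, for Pareto values of index two, no lookup table of prices guarantees more than $n^{-1/4+o(1)}$. Finally, if no VMs are added and a fraction $\theta$ of a large pool is safe from the strategic attacker, the optimal guarantee in the worst case over demand tends to $(1-\theta)/\ln(1/\theta)$.

## I. INTRODUCTION

Internet of Things (IoT) applications send computational tasks to the cloud, where a CSP must accept or refuse each task on arrival. When VMs are scarce, the price decides which tasks are served. The pool of VMs is itself uncertain, since machines are added, reclaimed, and lost to failures and attacks. Farooq and Zhu [1] proposed a pricing framework for this situation. They compute a threshold for each pool size by the calculus of variations, store the thresholds in a lookup table, and switch entries when the pool changes. They illustrate its resilience numerically. How much resilience is achievable, and which policy achieves it, is left open.

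The difficulty has two sides. A high price fails if the pool is wiped out early, because few VMs have been sold by then. A low price fails if most of the pool is destroyed and much time remains, because the VMs that were sold could have earned more. Re-pricing seems to address both risks. However, an attacker can wait until the moment when its budget is enough to empty the pool, and then nothing is left to re-price.

With known capacity and demand, optimal thresholds are classical [2]–[4], and a fixed price is asymptotically optimal [3]. With known capacity and adversarial values, Ball and Queyranne [5] found the optimal competitive ratio, and Sun et al. [6] showed that a random fixed price attains it. The latter result is the closest to ours in form, but there the uncertainty concerns the values. An unknown horizon or unknown item lifetimes rule out constant ratios in general [7], [8]. For known capacity and a horizon in $[\tau_1,\tau_2]$, Balseiro, Kroer and Kumar [9] showed that the worst-case ratio is of order $1/\ln(\tau_2/\tau_1)$, up to lower-order logarithmic factors. Babaioff, Blumrosen and Roth [10] studied unknown supply when all bids are collected in advance, and obtained a logarithmic welfare approximation by guessing the supply at random. Recent guarantees under exogenous inventory shocks [11], [12] concern additions, and [11] names negative shocks as a direction for further study. We know of no earlier result that gives the optimal ratio for each demand curve when capacity can be lost. Our proofs borrow the deterministic relaxation of [3], as well as the random reservation prices and $1/z$ tails familiar from online search [13].

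In this paper, we solve the resilience problem for every regular value distribution of finite mean, in the limit of many tasks, against an attacker who times a hidden budget of unrestricted size (Theorem 1). No policy, however it monitors the pool or uses its history, improves asymptotically on one random fixed price. We then turn to scheduled changes of the kind simulated in [1]. There we bound the performance of every lookup table (Theorem 2) and the gain available to arbitrary policies (Theorem 3). Lastly, we find the exact worst-case guarantee for large pools when there are no additions and the attacker's budget is bounded (Theorem 4).

## II. SYSTEM MODEL

Tasks arrive according to a Poisson process of rate $\lambda$ on $[0,T]$. We rescale time so that the rate is one and the horizon is $n=\lambda T$. Each task needs one VM and keeps it until the end of the horizon. Task values $X_i\ge0$ are i.i.d. with a known law $F$ of finite positive mean. In the notation of [1], we take the VM efficiency to be $q=1$.

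For $x\in(0,1]$, let
$$p(x)=\max\{P:\Pr(X\ge P)\ge x\},\qquad r(x)=x\,p(x).$$
We write $X_i=p(U_i)$ with $U_i$ uniform on $[0,1]$. A price with acceptance probability $c$ is accepted exactly when $U_i\le c$, and it earns at most $r(c)$ in expectation.

Throughout, $F$ is *regular*, meaning that $r$ is concave. This is the assumption of increasing virtual valuations used in [1], [14]. The finite mean gives $r(0+)=0$. Let $x^*$ be the smallest maximizer of $r$, and let $r^*=r(x^*)$. In all formulas below, we set $r(x)=r^*$ and $p(x)=r^*/x$ for $x>x^*$, which only enlarges $r$. Then $r$ is concave and nondecreasing on $[0,\infty)$, and $p$ is nonincreasing.

The function $\rho(t,a)=t\,r(a/t)=a\,p(a/t)$ is nondecreasing in both arguments. For $h\ge0$ and $H(t)=\int_0^th$, Jensen's inequality gives
$$\int_0^t r(h(s))\,ds\le\rho(t,H(t)).\tag{1}$$

### A. Capacity Changes

A *scenario* is a pair of nondecreasing, nonnegative, integer-valued functions $A$ and $B$, fixed before any randomness is drawn. By time $t$, a total of $A(t)$ VMs have been provisioned, including the initial ones, and the attacker may have destroyed at most $B(t)$ idle VMs. Put $C=A-B$, and let $S(t)$ be the number of sales. The idle pool always contains at least $C(t)-S(t)$ VMs. We consider two kinds of attacker.

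- A *strategic* attacker chooses when to spend its budget, and may observe the prices and the pool.
- A *prompt* attacker spends its budget as soon as it can. The idle pool then has exactly $(C(t)-S(t))^+$ VMs, so the changes follow a fixed schedule, as in the experiments of [1].

### B. Allocation & Pricing Rule

A *policy* offers each task a price whenever a VM is idle. It knows $F$ and $n$, may randomize, and observes every change in the pool and every past value. It does not know $B$ or the future of $A$. A *lookup table* is a policy whose price depends only on the time and the current number of idle VMs. A *price lottery* draws one price at time zero and offers it throughout.

Let $\mathrm{OPT}$ be the best expected revenue of an *informed* policy, which knows the scenario and may sell at time $t$ whenever $S(t-)<C(t)$. This is exactly what a forewarned CSP can secure against either attacker. A policy *guarantees* $\Gamma$ if its expected revenue is at least $\Gamma\cdot\mathrm{OPT}$ in every scenario.

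The supremum of the guarantees against strategic attackers is denoted by $\Gamma_n$. Against prompt attackers it is denoted by $\Gamma_n^{\rm pr}$, or by $\Gamma_n^{\rm tab}$ if only lookup tables are allowed. Clearly $\Gamma_n\le\Gamma_n^{\rm pr}$.

## III. METHODOLOGY

We first bound the revenue of a fixed price from below, and then the revenue of an arbitrary policy from above. The two bounds will meet at the value of a game with payoff
$$K(x,c)=\frac{p(x)\min(x,c)}{r(c)}=\min\left\{\frac{r(x)}{r(c)},\frac{p(x)}{p(c)}\right\}\le1 .$$
The CSP chooses $x$, and the adversary chooses the acceptance probability $c$ that would have been right. The first ratio applies when time runs out, and the second when VMs run out.

**Lemma 1.** *Fix a scenario and an informed policy. Let $c_i$ be the acceptance probability of its offer to task $i$, with $c_i=0$ if it makes none. Its expected revenue is at most $\mathbb E\sum_i r(c_i)$. For $x\le x^*$, the expected revenue $\mathcal R(x)$ of the fixed price $p(x)$ under the worst timing of attacks satisfies*
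$$\mathcal R(x)\ge\mathbb E\sum_{i:\,c_i>0}K(x,c_i)\,r(c_i).$$

*Proof.* The first claim holds because $c_i$ is independent of $U_i$. For the same reason, the informed policy serves $\mathbb E\sum_i\min(x,c_i)$ tasks from the set $I=\{i:U_i\le x\}$.

At every time, the fixed price has made at least as many sales as the informed policy has made in $I$. Indeed, this could first fail only when the two counts are equal and the informed policy serves a task in $I$. At such a time the common count is below $C(t)$. Hence the fixed-price CSP has an idle VM and sells too. Multiplying by $p(x)$ gives the result. ∎

For $0<\epsilon\le x^*$, define
$$\gamma(\epsilon)=\max_\mu\min_{c\in[\epsilon,x^*]}\int K(x,c)\,\mu(dx)=\min_\alpha\max_{x>0}\int K(x,c)\,\alpha(dc),\tag{2}$$
where $\mu$ and $\alpha$ are probability measures on $[\epsilon,x^*]$. The equality is the minimax theorem for a continuous payoff on a compact square [15]. We may let $x$ range over $(0,\infty)$ because a point outside $[\epsilon,x^*]$ is dominated by the nearest endpoint. In particular, $\gamma(\epsilon)$ is nondecreasing in $\epsilon$. Put
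$$\gamma_F=\lim_{\epsilon\downarrow0}\gamma(\epsilon),\qquad \kappa_n=1/\gamma(\min\{1/n,x^*\}).$$

**Theorem 1.** *Let $F$ be regular with finite positive mean.*

*(a) A price lottery that depends only on $F$ guarantees $\gamma_F$ against strategic attackers for every $n$. A price lottery that depends on $F$ and $n$ guarantees $1/(\kappa_n+2)$.*

*(b) No policy does asymptotically better:*
$$\lim_{n\to\infty}\Gamma_n=\gamma_F\qquad\text{and}\qquad\lim_{n\to\infty}\kappa_n\Gamma_n=1 .$$

*Proof.* See Appendix B.

The second limit gives the exact rate of decay when $\gamma_F=0$. The guarantee $\gamma_F$ uses only Lemma 1. It therefore holds for arbitrary arrival times that are independent of the values, so the lottery needs no estimate of $\lambda$. It also holds against any offline truthful auction in which each task faces a price determined by the other tasks' values.

Part (b) rests on a reduction from adaptive policies to a deterministic variational problem. For $M\ge1$, let
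$$\chi_1(M)=\Big(1+\frac1M\Big)\Big(1+\frac2{\sqrt M}\Big),\qquad\chi_2(M)=1-\frac1{2\sqrt M},\qquad\chi=\frac{\chi_1}{\chi_2}.$$
All three tend to one as $M\to\infty$.

**Lemma 2.** *Let $k$ be a random nonincreasing function on $[0,n]$ with values in $\{0\}\cup[M,N]$. Consider the scenario $A\equiv N$, $B=N-\lceil k\rceil$, in either of two cases:*

1. *the attacker does nothing until its budget is enough to empty the pool, and then empties it;*
2. *the attacker is prompt, and $k(t)=k_0(t)\mathbf 1\{t\le\tau\}$ with $k_0$ deterministic.*

*Then every policy earns at most $\chi_1(M)V$ in expectation, where*
$$V=\sup_{h\ge0}\int_0^n r(h(t))\,\Pr\big(H(t)\le k(t)\big)\,dt$$
*and the supremum is over deterministic $h$. Moreover, let $\tau\le n$ and $\xi\le x^*$ be random variables with $M\le\tau\xi\le k(\tau)$, and put $W=\mathbb E[\tau\,r(\xi)]$. Then no policy guarantees more than $\chi(M)V/W$ on these scenarios.*

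*Proof.* See Appendix A.

The game (2) also has an explicit strategy. Let $\sigma(x)=xr'(x)/r(x)\in[0,1]$, which is the ratio of the virtual valuation to the price, and define
$$J(a,b)=1+\int_a^b\sigma(x)\big(1-\sigma(x)\big)\frac{dx}{x}.$$
Since $d\ln r=\sigma\,d\ln x$ and $d\ln p=-(1-\sigma)\,d\ln x$, we have
$$J(a,b)\le1+\min\left\{\tfrac14\ln\frac ba,\ \ln\frac{p(a)}{p(b)}\right\}.\tag{3}$$

**Lemma 3.** *For $0<a\le b\le x^*$, some lottery on $[a,b]$ has payoff $1/J(a,b)$ against every $c\in[a,b]$. If $1/p$ is concave on $[a,x^*]$, then $\gamma(a)=1/J(a,x^*)$.*

*Proof.* Let $\tilde r$ equal $r$ on $[a,b]$, be linear through the origin on $[0,a]$, and be constant beyond $b$. It is concave and nondecreasing. Hence $\tilde r(c)=\int\min(x,c)\,\nu(dx)$, where $\nu=-d\tilde r'$ is a measure on $[a,b]$. The measure $\nu(dx)/p(x)$ has payoff one against every $c\in[a,b]$. Since $(1/p)'=(1-\sigma)/r$, integration by parts shows that its mass is $1+\int_a^br'\,(1/p)'\,dx=J(a,b)$. Normalizing gives the lottery.

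Now let $b=x^*$ and let $1/p$ be concave. Its slope at $a$ is at most $1/r(a)$, so the same extension of $1/p$ is concave. Thus $1/p(x)=\int\min(x,c)\,m(dc)$ on $[a,b]$ for a measure $m$ on $[a,b]$. The measure $r(c)\,m(dc)$ has payoff one against every $x\in[a,b]$. Integrating against the lottery above shows that its mass is $J(a,b)$. Normalizing gives the matching $\alpha$ in (2). ∎

**Corollary 1.** *For regular laws with finite positive mean, the following hold.*

*(i) $\gamma_F>0$ if and only if the values are bounded.*

*(ii) $\inf_F\Gamma_n=(4+o(1))/\ln n$.*

*(iii) Suppose that $\bar v=p(0+)<\infty$ and that $1/p$ is convex on $(0,x^*]$. Then $\gamma_F=p(r^*/\bar v)/\bar v$, and the deterministic price $p(r^*/\bar v)$ guarantees it. If $p$ is concave on $(0,x^*]$, this guarantee is at least $3/4$.*

*Proof.* (i) For bounded values, use Lemma 3 and (3). For unbounded values, every fixed lottery has $\int K(x,c)\,\mu(dx)\to0$ as $c\to0$. Appendix B constructs one with payoff at least $\gamma_F$ for all $c$, so $\gamma_F=0$.

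(ii) By (3), $\kappa_n\le1+\frac14\ln n$ for $n\geq 1$. By Lemma 3, equality holds for $p(x)=x^{-1/2}$. Now apply Theorem 1.

(iii) Let $x_1=r^*/\bar v\le x^*$. For every $c$,
$$K(x_1,c)\ge\min\{r(x_1)/r^*,\,p(x_1)/\bar v\}=p(x_1)/\bar v.$$
Conversely, let $a+bx$ be the left tangent to $1/p$ at $x_1$. Its slope lies in $[0,1/r(x_1)]$, so $a,b\ge0$. Put weights $a\,p(x_1)$ and $b\,r(x_1)$, which sum to one, on $c=\epsilon$ and $c=x^*$. The payoff of any $x\le x^*$ is then at most
$$\frac{p(x_1)}{p(\epsilon)}\,p(x)(a+bx)\le\frac{p(x_1)}{p(\epsilon)}.$$
Let $\epsilon\to0$. Finally, if $p$ is concave, then $1/p$ is convex. With $s=p(x^*)/\bar v$ we have $x_1=sx^*$, so $p(x_1)/\bar v\ge1-s+s^2\ge3/4$. ∎

## IV. ADAPTIVE POLICIES AND RESILIENCE TO WEAKER ATTACKS

Theorem 1 allows attacks that are both well timed and arbitrarily large. In this section we remove each of these powers in turn.

We begin with lookup tables facing prompt attackers, which is the setting of [1]. Tables are limited by the value of the same game in *pure* strategies,
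$$\gamma^\circ(\epsilon)=\max_{x>0}\min\left\{\frac{r(x)}{r^*},\frac{p(x)}{p(\epsilon)}\right\}=\frac{p\big(r^*/p(\epsilon)\big)}{p(\epsilon)} .$$
The last equality holds because the first ratio rises with $x$, the second falls, and they meet at $x=r^*/p(\epsilon)$.

**Theorem 2.** *Let $F$ be regular with finite positive mean, and let $\epsilon_n=\lceil(4\ln n)^3\rceil/n$. Then*
$$\Gamma_n^{\rm tab}\le(1+o(1))\,\gamma^\circ(\epsilon_n).$$
*If $\bar v=p(0+)<\infty$, then $\Gamma_n^{\rm tab}\to p(r^*/\bar v)/\bar v$, and a constant table attains this limit.*

*Proof.* See Appendix C.

A policy with memory and randomness might make better use of promptly revealed losses. The next result bounds what it can gain.

**Theorem 3.** *Let $F$ be regular with finite positive mean.*

*(a) $\limsup_{n\to\infty}\Gamma_n^{\rm pr}\,J(1/n,x^*)\le3+2\sqrt2$. Consequently, $\limsup_{n\to\infty}\Gamma_n^{\rm pr}/\Gamma_n\le3+2\sqrt2$.*

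*(b) If $F$ has unbounded support and a density with nondecreasing hazard rate, then*
$$\Gamma_n^{\rm pr}\sim\Gamma_n\sim\frac1{\ln p(1/n)}.$$

*Proof.* See Appendix D.

Next, suppose that the CSP starts with $N$ VMs, receives no more, and knows that at most $(1-\theta)N$ can be destroyed. Thus $A\equiv N$ and $B\le(1-\theta)N$. The policy proceeds as follows. If $nx^*\le\theta N$, it posts $p(x^*)$. Otherwise it computes $p_0=p(\theta N/n)$, the price that clears the safe part of the pool. It then posts the fixed price $p_0\theta^{U}$, where $U$ is uniform on $[0,1]$.

**Theorem 4.** *Let $0<\theta<1$ and $\theta N\ge1$, and allow only scenarios with $A\equiv N$ and $B\le(1-\theta)N$. For every $n$ and every regular $F$ with finite positive mean, the above policy guarantees*
$$\frac1{\chi(\theta N)}\cdot\frac{1-\theta}{\ln(1/\theta)}$$
*against strategic attackers. Conversely, for every $\varepsilon>0$ there are a Pareto law and a load $n/N$ such that, for all large $N$, no policy guarantees more than $(1-\theta)/\ln(1/\theta)+\varepsilon$ against strategic attackers.*

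*Proof.* See Appendix E.

## V. NUMERICAL RESULTS & DISCUSSIONS

All numbers in this section are evaluations of the formulas above. The table compares the optimal lottery, facing a strategic attacker, with the best lookup table, facing only a prompt one.

| Values | Price lottery | Best lookup table |
|---|---|---|
| Uniform on $[0,1]$ | $\to3/4$ (constant price $3/4$) | $\to3/4$ |
| Exponential | $\sim1/\ln\ln n$ | $\le(1+o(1))\ln\ln n/\ln n$ |
| Pareto, $\Pr(X\ge P)=P^{-2}$ | $\sim4/\ln n$ | $\le n^{-1/4+o(1)}$ |

The experiments of [1] use exponential values of mean one, $\lambda=100$ and $T=12$, so $n=1200$. Here $J(1/n,x^*)=\ln\ln n+1/\ln n$. The lottery of Lemma 3 has density proportional to $1/P$ on the prices $[1,\ln n]$, with an atom at $\ln n$. In (6) below we have $\zeta=1/(e\ln n)$. After the atom is enlarged as described there, the guarantee in every scenario is
$$\left(\ln\ln n+\frac1{\ln n}+\frac1{(e-1)\ln n}\right)^{-1}\approx0.458 .$$

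For comparison, with one VM the integral equation of [1] gives the threshold $\ln(e+\lambda(T-t))$ in the original time units. Suppose this VM is destroyed at time $\tau$. As $\tau\to0$, the table's fraction of $\mathrm{OPT}$ tends to $e\ln(e+n)/(e+n)\approx0.016$. Both figures concern worst cases. When no attack occurs, the lottery gives up revenue relative to pricing for the known pool.

Bounded attacks are much less costly. If $15\%$ of a large pool is exposed, Theorem 4 guarantees about $0.923$ for every regular demand curve. If half is exposed, it guarantees about $0.721$.

## VI. CONCLUSION

We have determined the asymptotically optimal revenue guarantee against strategically timed capacity attacks for every regular value distribution of finite mean. It is the mixed value of a game between two prices, and one random fixed price attains it. Lookup tables are limited by the pure value of that game, even when capacity follows a fixed schedule. Two questions remain open. For prompt attackers and general distributions, we know the optimal guarantee only within the factor $3+2\sqrt2$. For bounded attacks, our constant is exact in the worst case over demand, but we have not found the optimum for each demand curve.

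## APPENDIX A: PROOF OF LEMMA 2

Define a reference run of the policy. In case 1 it has no attack, and in case 2 it faces a prompt attacker with $k=k_0$. This run is independent of $k$. Let $S(t)$ be its sales and $x(t)$ the acceptance probability of its current offer, with $x(t)=0$ when its pool is empty.

The actual run agrees with the reference run until $S(t)\ge\lceil k(t)\rceil$, and it earns nothing afterwards. Its expected revenue is therefore at most
$$\mathbb E\int_0^nr(x(t))\,\mathbf 1\{S(t)<\lceil k(t)\rceil\}\,dt.\tag{4}$$

The process $S$ has the continuous compensator $\Lambda(t)=\int_0^tx$. Continue it after time $n$ by an independent unit-rate Poisson process. By the random time change theorem [16, Sec. 7.4], $S=\Pi\circ\Lambda$ for a unit-rate Poisson process $\Pi$. Let $G_j$ be the $j$th point of $\Pi$, and set
$$Y=\Big(1+\frac1M\Big)\Big(1+\sup_{j\ge M}|G_j/j-1|\Big).$$
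The averages $G_j/j$ form a reverse martingale with mean one and variance $1/j$. Doob's $L^2$ inequality gives $\mathbb EY\le\chi_1(M)$.

If $S(t)<\lceil k(t)\rceil$, then $k(t)\ge M$ and $\Lambda(t)<G_{\lceil k(t)\rceil}\le Yk(t)$. Put $h=x/Y$. Then $H(t)\le k(t)$, and concavity gives $r(x(t))\le Yr(h(t))$. Conditionally on the reference run, $h$ and $Y$ are fixed and $k$ keeps its law. Thus (4) is at most $V\,\mathbb EY$, which proves the first claim.

For the second claim, a Poisson variable $Z_a$ with mean $a$ satisfies $\mathbb E(a-Z_a)^+=\frac12\mathbb E|Z_a-a|\le\frac12\sqrt a$. Hence
$$\mathbb E\min(Z_a,a)\ge\chi_2(M)\,a\qquad\text{for }a\ge M.\tag{5}$$
Since $C\ge\tau\xi$ on $[0,\tau]$, the fixed price $p(\xi)$ earns at least $\chi_2(M)\tau r(\xi)$. Therefore $\mathbb E\,\mathrm{OPT}\ge\chi_2(M)W$. A guarantee that holds in every scenario also holds on average, so it is at most $\chi(M)V/W$. ∎

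## APPENDIX B: PROOF OF THEOREM 1

*Part (a).* Let $\mu_\epsilon$ be optimal in (2). Take a weak limit point $\mu$ on $[0,x^*]$ as $\epsilon\to0$. For fixed $c>0$, the function $K(\cdot,c)$ is continuous on $[0,x^*]$, with $K(0,c)=0$. Hence $\int K(x,c)\,\mu(dx)\ge\gamma_F$ for all $c\in(0,x^*]$. The same holds for $c>x^*$, where $K(x,c)=K(x,x^*)$. Any mass at zero can be moved to $x^*$ without loss. Lemma 1 now gives the guarantee $\gamma_F$.

For the second guarantee, let $\epsilon=\min\{1/n,x^*\}$. Let $\mu$ be a lottery on $[\epsilon,x^*]$ with payoff at least $1/\kappa$ on that interval, and define
$$\zeta=\sup_{0<c\le\epsilon}\frac{r(c)-c\,p(\epsilon)}{r(\epsilon)}\in[0,1].$$
For $c<\epsilon\le x$, we have $K(x,c)r(c)=c\,p(\epsilon)K(x,\epsilon)$. It follows that, for every $c>0$,
$$r(c)\le\kappa\int K(x,c)\,r(c)\,\mu(dx)+\zeta\,r(\epsilon).$$

Let $\ell\le n$ be the length of the set of times at which $C(t)\ge1$. An informed policy makes at most $\ell$ offers in expectation. The price $p(\epsilon)$ makes at least one sale if a task with $U_i\le\epsilon$ arrives in this set. Since $\epsilon\ell\le1$,
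$$\mathcal R(\epsilon)\ge p(\epsilon)(1-e^{-\epsilon\ell})\ge(1-1/e)\,\ell\,r(\epsilon).$$
Summing over the informed policy's offers and using Lemma 1, we obtain
$$\mathrm{OPT}\le\kappa\int\mathcal R(x)\,\mu(dx)+\frac{e\,\zeta}{e-1}\,\mathcal R(\epsilon).\tag{6}$$
Mix $\mu$ and the point mass at $\epsilon$ in proportion to the two coefficients. The resulting guarantee is the reciprocal of their sum. With $\kappa=\kappa_n$, this sum is less than $\kappa_n+2$.

*Part (b).* Choose $M,Z\ge1$ such that $\epsilon=MZ/n\le x^*$. Write $\gamma=\gamma(\epsilon)$ and $L=n\,r(\epsilon)/Z$. Draw $\xi$ from an optimal $\alpha$ in (2). Independently draw $w\in[L,LZ]$ with $\Pr(w\ge z)=L/z$ on that interval. Set
$$\tau=\frac w{r(\xi)},\qquad k(t)=\frac w{p(\xi)}\,\mathbf 1\{t\le\tau\}.$$
Then $\tau\le n$, and $k(\tau)=\tau\xi$ lies between $L/p(\epsilon)=M$ and $n$. Case 1 of Lemma 2 applies with $N=\lceil n\rceil$, and
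$$W=\mathbb Ew=L(1+\ln Z).$$

We show that a path which has earned $z$ is still selling with probability at most $L\gamma/z$, whatever prices it has used. Fix $h$, and let $z(t)=\int_0^tr(h)$. At a time with $H(t)>0$, put $x=H(t)/t$. By (1),
$$z(t)\le t\,r(x)=H(t)\,p(x).$$
On the event $H(t)\le k(t)$, we have $t\le w/r(\xi)$ and $H(t)\le w/p(\xi)$. Together these give $z(t)\le wK(x,\xi)$. Consequently,
$$\Pr\big(H(t)\le k(t)\big)\le\frac L{z(t)}\int K(x,c)\,\alpha(dc)\le\frac{L\gamma}{z(t)}.$$
This probability is zero when $z(t)>LZ$. Changing variables from $t$ to $z$ yields
$$V\le\int_0^{LZ}\min\{1,L\gamma/z\}\,dz=L\gamma\big(1+\ln Z+\ln(1/\gamma)\big).$$
By Lemma 2,
$$\Gamma_n\le\chi(M)\,\gamma(\epsilon)\left(1+\frac{\ln(1/\gamma(\epsilon))}{1+\ln Z}\right).\tag{7}$$

If $\gamma_F>0$, take $M=Z=n^{1/3}$. The right side of (7) tends to $\gamma_F$, and both limits follow from part (a).

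If $\gamma_F=0$, then $\kappa_n\to\infty$. Take $M=Z=e^{\sqrt{\kappa_n}}$. Lemma 3 and (3) give $nx^*\ge e^{4(\kappa_n-1)}$, so $\epsilon\le x^*$ for large $n$. Mixing an optimal lottery on $[\epsilon,x^*]$ with the lottery of Lemma 3 on $[1/n,\epsilon]$ shows that
$$\frac1{\gamma(\epsilon)}\le\kappa_n\le\frac1{\gamma(\epsilon)}+J(1/n,\epsilon)\le\frac1{\gamma(\epsilon)}+1+\frac{\sqrt{\kappa_n}}2 .$$
Thus (7) gives $\limsup\kappa_n\Gamma_n\le1$. Part (a) gives $\liminf\kappa_n\Gamma_n\ge1$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Fix a table and a large $n$. Put $M=n\epsilon_n$ and $M'=M+M^{2/3}$. We first make the pool size uninformative about past sales. Divide $[0,n]$ into $Q$ equal slots, and let $C$ be an independent uniform draw from $\{Q+1,\dots,2Q\}$ in each slot. Every such path is a difference $A-B$ of nondecreasing functions.

Two tasks share a slot with probability $O(n^2/Q)$. Subtracting $S$ from a uniform draw changes its law by at most $S/Q$ in total variation. Hence the run can be coupled, with failure probability $O(n^2/Q)$, to an ideal run in which the tasks see independent uniform pool sizes. Each offer earns at most $r^*$ in conditional expectation, so the error in expected revenue also vanishes as $Q\to\infty$. We take this limit for each fixed $n$ and omit these errors.

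In the ideal run, sales form a Poisson process with a deterministic intensity $h(t)\le1$. By concavity, the revenue rate is at most $r(h(t))$. Let $t_0$ be the first time at which $H(t_0)=M'$, or $t_0=n$ if there is none. If $H(t_0)=0$, the table earns nothing and we are done. Otherwise, put $x=H(t_0)/t_0$. By (1), the revenue up to $t_0$ is at most $t_0r(x)\le M'p(x)$. Consider two continuations.

First, set $C=0$ after $t_0$. The informed CSP earns $t_0r^*$, so the table's ratio is at most $r(x)/r^*$.

Second, set $C=M$ after $t_0$. By (5), the informed CSP earns at least $\chi_2(M)Mp(\epsilon_n)$. The table can sell after $t_0$ only if $t_0<n$ and $S(t_0)<M$. By the Poisson Chernoff bound, this has probability at most
$$\exp\big(-M^{4/3}/(2M')\big)\le e^{-M^{1/3}/4}\le1/n.$$
In that event it makes at most $M$ further sales. By Jensen's inequality, they earn at most $\rho(n,M)=Mp(\epsilon_n)$ in expectation. The table's ratio is therefore at most
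$$\frac1{\chi_2(M)}\left(\frac{M'}M\cdot\frac{p(x)}{p(\epsilon_n)}+\frac1n\right).$$

The smaller of the two ratios is at most $(1+o(1))(\gamma^\circ(\epsilon_n)+1/n)$. The term $1/n$ is negligible because $\gamma^\circ(\epsilon_n)\ge p(x^*)/p(\epsilon_n)\ge\epsilon_n$. This proves the first claim.

For bounded values, $\gamma^\circ(\epsilon_n)\to p(r^*/\bar v)/\bar v$. Also $K(r^*/\bar v,c)\ge p(r^*/\bar v)/\bar v$ for every $c$. By Lemma 1, the constant price $p(r^*/\bar v)$ attains the limit. ∎

## APPENDIX D: PROOF OF THEOREM 3

Both parts use case 2 of Lemma 2. We fix $M$, put $\epsilon=M/n$, and let $n\to\infty$ before $M\to\infty$.

*Part (a).* We let the pool shrink slowly enough that waiting keeps increasing the attainable revenue, and we wipe it out at a random time. Fix $\beta\in(0,1)$. For $x\in[\epsilon,x^*]$, define
$$\Delta(x)=J(x,x^*)-1,\quad w(x)=Le^{\beta\Delta(x)},\quad t(x)=\frac{w(x)}{r(x)},\quad a(x)=\frac{w(x)}{p(x)},$$
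where $L$ is chosen so that $t(\epsilon)=n$. The function $t(x)$ is strictly decreasing. The function $a(x)$ is nondecreasing, since $d\ln a/d\ln x=(1-\sigma)(1-\beta\sigma)$, and $a(\epsilon)=M$.

Set $k_0(t(x))=a(x)$, and let $k_0=a(x^*)$ before time $t(x^*)$. Draw $\xi\in[\epsilon,x^*]$ with $\Pr(\xi\le x)=L/w(x)$, and put $\tau=t(\xi)$. Then
$$W=\mathbb Ew(\xi)=L\big(1+\beta\Delta(\epsilon)\big)\ge L\beta J(\epsilon,x^*).$$

Fix $h$. The times with $H\le k_0$ form an interval $[0,t_1]$. Choose $s$ with $t(s)=\max\{t_1,t(x^*)\}$, so that $H(t_1)\le a(s)$. By (1), the path earns at most $\rho(\min\{t(s),t(\xi)\},a(s))$. On the event $\xi\le s$ this equals $w(s)$, and it contributes $L$ in expectation.

On the event $\xi>s$, put $y=a(s)/t(\xi)\in[s,\xi]$ and $D=\Delta(s)-\Delta(\xi)$. Multiplying the two expressions for $\rho$ gives
$$\rho(t(\xi),a(s))^2=w(\xi)\,w(s)\,\frac{r(y)}{r(\xi)}\,\frac{p(y)}{p(s)}\le w(\xi)^2e^{\beta D}e^{-D}.$$
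The inequality holds because both $\sigma$ and $1-\sigma$ are at least $\sigma(1-\sigma)$. On this event, $w(\xi)\Pr(d\xi)=L\beta\,dD$. Therefore
$$V\le L+L\beta\int_0^\infty e^{-(1-\beta)D/2}\,dD=L\,\frac{1+\beta}{1-\beta}.$$

With $\beta=\sqrt2-1$, Lemma 2 gives $\Gamma_n^{\rm pr}\le\chi(M)(3+2\sqrt2)/J(\epsilon,x^*)$. The quantities $J(M/n,x^*)$ and $J(1/n,x^*)$ either have the same finite limit or diverge with bounded difference. Their ratio thus tends to one, which proves the first claim. The second follows from Theorem 1(b) and $\kappa_n\le J(1/n,x^*)$.

*Part (b).* Theorem 1, Lemma 3 and (3) give $\liminf\Gamma_n\ln p(1/n)\ge1$. It remains to bound $\Gamma_n^{\rm pr}$ from above.

Fix $\delta>0$ and $0<b\le\min\{x^*,1/e\}$. Take $k_0\equiv M$. Draw $\xi\in[\epsilon,b]$ with $\Pr(\xi\le x)=p(b)/p(x)$, and set $\tau=M/\xi$. With $x_t=\min\{b,M/t\}$, we have
$$W=Mp(b)\left(1+\ln\frac{p(\epsilon)}{p(b)}\right),\qquad\Pr(\tau\ge t)=\frac{p(b)}{p(x_t)}.$$

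The cumulative hazard is convex and vanishes at zero, so $\Pr(X\ge s\,p(x))\le x^s$ for $s\ge1$. We claim that, for $x\le b$ and $h\ge0$,
$$r(h)\le p(x)\big((1+\delta)h+x^{1+\delta}\big).\tag{8}$$
This is immediate unless $p(h)=s\,p(x)$ with $s>1+\delta$. In that case $h\le x^s$, and $(s-1-\delta)x^s\le x^{1+\delta}$ because $x\le1/e$. This proves (8).

Applying (8) with $x=x_t$ gives
$$V\le p(b)\left((1+\delta)M+\int_0^\infty x_t^{1+\delta}dt\right)=Mp(b)\big(1+\delta+b^\delta(1+1/\delta)\big).$$
Since $p(\epsilon)\ge p(1/n)/M$ and $p(1/n)\to\infty$, Lemma 2 yields
$$\limsup_{n\to\infty}\Gamma_n^{\rm pr}\ln p(1/n)\le\chi(M)\big(1+\delta+b^\delta(1+1/\delta)\big).$$
Let $b\to0$, then $\delta\to0$ and $M\to\infty$. ∎

## APPENDIX E: PROOF OF THEOREM 4

Put $M=\theta N$. The function $C$ is nonincreasing, with values in $[M,N]$.

*The guarantee.* Suppose first that $nx^*\le M$. The function $a\mapsto\mathbb E\min(Z_a,M)$ is concave and vanishes at zero. By (5), the price $p(x^*)$ therefore earns at least $\chi_2(M)nr^*\ge\chi_2(M)\,\mathrm{OPT}$.

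Now suppose that $nx^*>M$. Lemma 2 with the deterministic function $k=C$, together with (1), gives
$$\mathrm{OPT}\le\chi_1(M)\sup_t\rho(t,C(t)).$$
Fix $t>0$. Put $x=\min\{C(t)/t,x^*\}$, $a=tx$ and $v=p(x)$, so that $\rho(t,C(t))=av$. It suffices to show that the lottery earns at least $\chi_2(M)\,av\,(1-\theta)/\ln(1/\theta)$.

The posted price has density $1/(P\ln(1/\theta))$ on $[\theta p_0,p_0]$, and its mean is $p_0(1-\theta)/\ln(1/\theta)$. By (5), every such price makes at least $\chi_2(M)M$ expected sales. This settles the case $av\le Mp_0$.

If $av>Mp_0=n\,r(M/n)$, then $x>M/n$. It follows that $\theta p_0<v\le p_0$ and $M<a\le N$. By (5), prices up to $v$ make at least $\chi_2(M)a$ expected sales. The remaining prices make at least $\chi_2(M)M\ge\chi_2(M)\theta a$. The revenue is therefore at least
$$\frac{\chi_2(M)\,a}{\ln(1/\theta)}\big[(v-\theta p_0)+\theta(p_0-v)\big]=\chi_2(M)\,\frac{1-\theta}{\ln(1/\theta)}\,av .$$

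*The converse.* Let $p(x)=x^{-\delta}$ on $(0,1]$, with $0<\delta<1$, and take $n=N\theta^{-1/\delta}$. Put $u(t)=\max\{1,t/N\}^\delta$. Draw $\tau\in[N,n]$ so that $u(\tau)$ has density $u^{-2}/(1-\theta)$ on $[1,1/\theta]$. Let $k=N$ up to time $\tau$, and $k=\theta N$ afterwards. Case 1 of Lemma 2 applies with $\xi=N/\tau$, and
$$W=N\,\frac{\ln(1/\theta)}{1-\theta},\qquad\Pr(\tau\ge t)=\frac{1-\theta u(t)}{(1-\theta)\,u(t)} .$$

Fix $h$. Let $t_1$ be the last time in $[0,n]$ with $H\le\theta N$, and put $s=\theta u(t_1)\in[0,1]$. Since $r(h)\le h^{1-\delta}$, the reward up to $t_1$ is at most $t_1^\delta(\theta N)^{1-\delta}\le Ns\,\theta^{-\delta}$.

After $t_1$, only times with $H\le N$ count, and the integral of $h$ over these times is at most $(1-\theta)N$. Their weight $\Pr(\tau\ge t)$ is at most $(1-s)/((1-\theta)u(t))$. By Hölder's inequality, they contribute at most
$$\frac{1-s}{1-\theta}\big((1-\theta)N\big)^{1-\delta}\left(\int_0^nu^{-1/\delta}dt\right)^{\delta}=N(1-s)\left(\frac{1+\delta^{-1}\ln(1/\theta)}{1-\theta}\right)^{\delta}.$$
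Adding the two parts gives
$$\frac VN\le\max\left\{\theta^{-\delta},\ \left(\frac{1+\delta^{-1}\ln(1/\theta)}{1-\theta}\right)^{\delta}\right\},$$
and the right side tends to one as $\delta\to0$. Choosing $\delta$ small and then $N$ large makes $\chi(\theta N)V/W$ at most $(1-\theta)/\ln(1/\theta)+\varepsilon$. ∎
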